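\documentclass[11pt,oneside,reqno]{amsart}
\usepackage[T1]{fontenc}
\usepackage[a4paper]{geometry}
\usepackage{amssymb,mathrsfs,enumitem}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{hyp}[thm]{Hypothesis}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{example}[thm]{Example}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\sH}{\mathscr{H}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tk}{\widetilde{k}}
\newcommand{\eps}{\varepsilon}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\ii}{\mathrm{i}}
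\newcommand{\dd}{\mathop{}\!\mathrm{d}}
\newcommand{\VSig}[2]{\mathrm{VSig}(#1;#2)}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\DeclareMathOperator{\sinc}{sinc}

\begin{document}

\title{A Nyquist criterion for the Volterra signature}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The Volterra signature weights the iterated integrals of a path by a memory kernel $k$, with the aim of learning from long data streams. We determine the kernels for which linear readouts meet this aim. For every scalar convolution kernel with an integrable power bound, linear functionals of the time-augmented Volterra signature approximate all fading memory functionals \emph{uniformly in the time horizon} if and only if the Fourier transform of $k$ is one-to-one, that is, if and only if the \emph{Nyquist curve} of $k$ is simple. The same condition is necessary and sufficient for the expected Volterra signature to determine stationary laws. When it fails, we construct two mutually singular mixing signals whose expected Volterra signatures agree at every level. The truncation depth needed up to time $T$ is bounded under the criterion, is of order $\sqrt T$ for the classical signature, and is of order $T$ for $k(t)=e^{-at}\cos\omega t$ with $\omega>a$. As an application, we characterize the renewal densities in the same class for which samples without time stamps determine the law of a stochastic process.
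\end{abstract}

\maketitle

\section{Introduction}

A feature map with \emph{memory} is meant for data streams that do not stop. A readout is fitted on the past and is then applied while the record keeps growing. The approximation theorems that matter here are those in which the readout does not depend on the length of the record. The classical signature has no such theorem, since it must imitate a decaying memory by polynomials in time.

The \emph{Volterra signature} of Hager, Harang, Pelizzari and Tindel \cite{HHPT} addresses this by placing a kernel between consecutive integration times. For a scalar convolution kernel $k$ and the time-augmented path $\widehat x_t=(t,x_t)$, its coordinates are
\begin{equation}\label{eq:vsig}
\VSig{\widehat x}{k}^{j_1\cdots j_n,T}_{0,T}=\int_{0<r_1<\dots<r_n<T}\prod_{l=1}^n k(r_{l+1}-r_l)\dd\widehat x^{\,j_l}_{r_l},\qquad r_{n+1}=T .
\end{equation}
In the volatility experiment of \cite{HHPT}, next-day forecasts based on these features improve as the window grows, while those based on the classical signature deteriorate. That paper names stationary data, losses of maximum mean discrepancy (MMD) type and damped periodic kernels as promising directions. Its theorem on linear universality concerns a fixed interval and exponential kernels, and general kernels are left open. The difficulty is that the integrals \eqref{eq:vsig} obey no shuffle identity, so the Stone--Weierstrass theorem does not apply to their span.

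This article answers the question in its long-horizon form. We ask for which $k$ every fading memory functional $F$ admits, for each $\eps>0$, a single linear functional $\ell$ with
\begin{equation}\label{eq:goal}
\sup_{T>0}\ \sup_{|\dot x|\le1}\ \Big|F(x|_{[0,T]})-\big\la\ell,\VSig{\widehat x}{k}^T_{0,T}\big\ra\Big|<\eps .
\end{equation}
The answer can be read off the \emph{Nyquist curve} $\omega\mapsto\int_0^\infty e^{-\ii\omega t}k(t)\dd t$. The results are the following.

\begin{itemize}
\item \emph{The criterion.} Under a mild bound on $|k|$, and with no smoothness or sign assumption, \eqref{eq:goal} holds if and only if the Nyquist curve does not meet itself (Theorem~\ref{thm:main}). This is also equivalent to completeness of the features in $L^2$ for every stationary input, and to the expected Volterra signature determining stationary laws. Completely monotone kernels pass the test. The kernel $e^{-at}\cos\omega t$ passes it only when $\omega\le a$. Theorem~\ref{thm:diag} gives the criterion for diagonal matrix kernels.

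\item \emph{Aliasing at all levels.} One self-intersection of the curve creates a defect that no level of the signature repairs. There is then a stationary mixing input, and a noiseless binary label of its past, that is uncorrelated with every coordinate.

\item \emph{Depth and injectivity.} The depth needed up to time $T$ is bounded under the criterion. It is of order $T^{\beta/2}$ for the fractional kernel $t^{\beta-1}$, and so of order $\sqrt T$ for the classical signature. It is at least of order $T$ for state space kernels whose transfer function is not univalent (Theorem~\ref{thm:depth}). In this sense a badly chosen kernel is worse than no kernel. Many such kernels still give an injective feature map (Theorem~\ref{thm:inj}), and for kernels with two states we obtain the complete phase diagram.

\item \emph{Renewal sampling.} For a probability density $k$ with the same bound, the values of a process at unobserved renewal times determine its law, whatever the process, if and only if the characteristic function of $k$ is one-to-one (Corollary~\ref{cor:sampling}).
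\end{itemize}

Two questions are not settled here: the criterion for non-diagonal matrix kernels, and injectivity on infinite pasts for all minimum phase state space kernels.

\medskip
\noindent\textbf{Related literature.}
The integrals \eqref{eq:vsig} originate in the Volterra rough paths of \cite{HT}. Ali, Feng and Tindel \cite{AFT} and Cuchiero, Hager, Pachschw\"oll and Pelizzari \cite{CHPP} recently obtained linear universality on a fixed interval by adding tree-indexed integrals, which restore a shuffle product. On infinite pasts, approximation by Volterra series is due to Boyd and Chua \cite{BC}. Abi Jaber and Sotnikov \cite{AJS} prove universality for the exponentially fading memory signature, again through a shuffle product; see \cite{EWS} for more general exponential weights. We keep the word-indexed features of \cite{HHPT} and obtain a condition that is both necessary and sufficient.

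The condition itself comes from sampling theory. Shapiro and Silverman \cite{SS} showed that renewal samples determine the \emph{covariance} of a stationary process when the characteristic function of the spacings is one-to-one, and they exhibited aliasing of covariances otherwise in many cases. Kingman \cite{Ki} showed that Poisson samples determine the whole law. Distinctness of Fourier coefficients also appears in the reconstruction of periodic sceneries \cite{ML}. The link between univalence and generators of $\ell^1$ and $L^1(\RR_+)$ is due to Newman, Schwartz and Shapiro \cite{NSS}, and was developed for $\ell^1$ in \cite{Ne,Sh,He}. Our Proposition~\ref{prop:gen} carries the method of these papers to the half-line. The main new step is the passage from an alias of first order to an exact cancellation at all orders in Section~\ref{sec:alias}.

\medskip
\noindent\textbf{Organization of the paper.}
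Section~\ref{sec:setting} sets up the Volterra signature on histories of arbitrary length. The criterion is proved in Section~\ref{sec:criterion}. Section~\ref{sec:depth} treats depth and injectivity, and Section~\ref{sec:appl} contains examples and applications.

\section{The Volterra signature of a long history}\label{sec:setting}

In this section we place records of all lengths in one compact space, and relate the span of the Volterra signature to the convolution powers of the kernel.

\subsection{Preliminaries}
We write $L^1=L^1(\RR_+;\RR)$ and $\HH=\{\Re z>0\}$. The Laplace transform of $f$ is $\widetilde f(z)=\int_0^\infty e^{-zt}f(t)\dd t$. For a polynomial $\pi(w)=\sum_{n\ge1}\pi_nw^n$ we set $\pi(k)=\sum_n\pi_nk^{*n}$, and $\cA_k$ is the closed span of $\{k^{*n}:n\ge1\}$ in $L^1$. Constants $c,C>0$ may change from line to line.

\begin{hyp}\label{hyp}
The kernel $k:\RR_+\to\RR$ is measurable, is not almost everywhere zero, and for some $\gamma\in(0,1)$ satisfies $|k(t)|\le C\min(t^{\gamma-1},t^{-\gamma-1})$.
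\end{hyp}

This allows fractional singularities at the origin and power-law tails. It covers the \emph{finite state space kernels}, by which we mean the nonzero kernels with $\tk$ rational and all poles in $\{\Re z<0\}$. These are the integrable scalar kernels of \cite[Section~2.4]{HHPT}.

\begin{defn}
A kernel satisfying Hypothesis~\ref{hyp} is a \emph{Nyquist kernel} if $\omega\mapsto\tk(\ii\omega)$ is one-to-one on $\RR$.
\end{defn}

We record a path by its velocity as a function of the lag behind the present. The Lipschitz bound is normalized to $1$, since rescaling $x$ multiplies each coordinate \eqref{eq:vsig} by a constant.

\begin{defn}
A \emph{history} of duration $T\in[0,\infty]$ is a function
\[
u=(u^0,\dots,u^d)=(1,v)\one_{(0,T)}\in L^\infty(\RR_+;\RR^{1+d}),\qquad |v|\le1 .
\]
A path $x$ on $[0,T]$ has the history with velocity $v(s)=\dot x_{T-s}$. We denote by $\sH$ the set of all histories with the weak-$*$ topology, and by $\sH_\infty$ the subset with $T=\infty$. A \emph{stationary law} is a Borel probability measure on $\sH_\infty$ that is invariant under the shifts $\theta_tu=u(t+\cdot)$, $t\ge0$.
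\end{defn}

The set $\sH$ is bounded and weak-$*$ closed, hence compact and metrizable, and finite histories are dense in it. Convergence in $\sH$ means that the increments $\widehat x_T-\widehat x_{(T-s)\vee0}$ converge locally uniformly in $s$. Following \cite{BC}, we call the elements of $C(\sH)$ \emph{fading memory functionals}. The simplest example is the exponential moving average
\begin{equation}\label{eq:ema}
F_\lambda(u)=\lambda\int_0^\infty e^{-\lambda s}u^1(s)\dd s,\qquad\lambda>0 .
\end{equation}

\subsection{Iterated Volterra integrals}
We number the letters of a word $w=i_n\cdots i_1$ in the alphabet $\{0,\dots,d\}$ from the right, so that $i_1$ belongs to the most recent time.

\begin{defn}
For $f_1,\dots,f_n\in L^1$ and $u\in\sH$ let
\[
J_w[f_1,\dots,f_n](u)=\int_{0=s_0<s_1<\dots<s_n}\prod_{l=1}^nf_l(s_l-s_{l-1})\,u^{i_l}(s_l)\dd s_l .
\]
The \emph{Volterra signature} $V(u)$ has coordinates $V^\varnothing=1$ and $V^w=J_w[k,\dots,k]$. A \emph{linear functional} $\la\ell,V\ra$ is a finite linear combination of them. Its \emph{depth} is the length of its longest word.
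\end{defn}

For the history of a path on $[0,T]$, the substitution $s=T-r$ gives $V(u)=\VSig{\widehat x}{k}^T_{0,T}$.

\begin{lem}\label{lem:J}
Let $w=i_n\cdots i_1$.
\begin{enumerate}[label=(\roman*)]
\item If $u$ has duration at most $T$, then $|J_w[f_1,\dots,f_n](u)|\le\prod_l\|f_l\|_{L^1(0,T)}$.
\item The functionals $J_w[f_1,\dots,f_n]$ are continuous. As $w$ and the $f_l$ vary, they span, together with the constants, a dense subspace of $C(\sH)$.
\item For $m_1,\dots,m_n\ge1$ and $w'=i_n0^{m_n-1}\cdots i_10^{m_1-1}$,
\begin{equation}\label{eq:insert}
V^{w'}=J_w[k^{*m_1},\dots,k^{*m_n}].
\end{equation}
\item On $\sH_\infty$, each coordinate of $V$ is a constant, or a constant multiple of a functional \eqref{eq:insert} in which all $i_l\neq0$.
\end{enumerate}
\end{lem}

\begin{proof}
Item (i) follows by passing to the gap variables $s_l-s_{l-1}$.

For (ii), consider the functionals $\int_{\RR_+^n}g(s)\prod_lu^{i_l}(s_l)\dd s$ with $g\in L^1(\RR_+^n)$. They are continuous when $g$ is a tensor product, hence for all $g$ by uniform approximation. Together with the constants they span an algebra that separates points, which is dense by the Stone--Weierstrass theorem. Now split $\RR_+^n$ according to the order of the $s_l$, and approximate $g$ on each piece by sums of tensor products in the gap variables.

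For (iii), note that $u^0(s)u^i(s')=u^i(s')$ whenever $s<s'$, and integrate out the times of the inserted zeros. Finally $V^{0w}=\tk(0)V^w$ on $\sH_\infty$, which together with (iii) gives (iv).
\end{proof}

In particular, $J_w[f_1,\dots,f_n]$ is a uniform limit of linear functionals whenever all $f_l\in\cA_k$.

\section{The Volterra signature as a feature map on long horizons}\label{sec:criterion}

We can now state the main result.

\begin{thm}\label{thm:main}
Let $d\ge1$ and let $k$ satisfy Hypothesis~\ref{hyp}. The following are equivalent.
\begin{enumerate}[label=(\roman*)]
\item $k$ is a Nyquist kernel.
\item Linear functionals of $V$ are uniformly dense in $C(\sH)$.
\item Linear functionals of $V$ are dense in $L^2(\PP)$ for every stationary law $\PP$.
\item The map $\PP\mapsto\EE_\PP[V]$ is injective on stationary laws.
\end{enumerate}
If $k$ is not a Nyquist kernel, then more precisely:
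\begin{enumerate}[label=(\alph*)]
\item there are mutually singular, mixing stationary laws $\PP^+$ and $\PP^-$, with piecewise constant velocities in $\{0,e_1\}$, such that $\EE_{\PP^+}[V^w]=\EE_{\PP^-}[V^w]$ for all $w$;
\item there are a mixing stationary law $\PP$, with piecewise constant velocities in $\{0,\pm e_1\}$, and a Borel function $Y:\sH_\infty\to\{\pm1\}$, such that $\EE_\PP[YV^w]=0$ for all $w$.
\end{enumerate}
\end{thm}

\begin{rem}
The necessity of (i) is not a statement about linear filters alone. If $\tk(\ii\omega_1)=\tk(\ii\omega_2)$, the velocities $e_1\sin\omega_1s$ and $e_1\sin\omega_2s$ agree on all words with one nonzero letter. However, words with two nonzero letters involve $\tk(2\ii\omega_j)$ and in general tell them apart. One might therefore expect the higher levels to remove the aliasing. Statement (b) shows that they do not: the least squares predictor of $Y$ is zero at every depth, even with infinitely many data.
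\end{rem}

Since $C(\sH)$ is dense in $L^2(\PP)$ and determines measures, (ii) implies (iii) and (iv). Statement (a) contradicts (iv), and (b) contradicts (iii). It remains to prove that (i) implies (ii), and to construct the examples (a) and (b).

\subsection{Universal approximation}
By Lemma~\ref{lem:J}, the implication from (i) to (ii) follows from the next proposition. The use of small powers in Step~3 is an idea of Shapiro \cite{Sh}.

\begin{prop}\label{prop:gen}
If $k$ is a Nyquist kernel, then $\cA_k=L^1$.
\end{prop}

\begin{proof}
\emph{Step 1: $\tk$ is conformal.} Since $\tk(\bar z)=\overline{\tk(z)}$, injectivity gives $\Im\tk(\ii\omega)\ne0$ for $\omega>0$. Replacing $k$ by $-k$ if necessary, we may assume that this quantity is negative. As $\tk$ is real on $\RR_+$ and vanishes at infinity, the maximum principle gives $\Im\tk\le0$ in the first quadrant. Hence $\tk'\le0$ on $(0,\infty)$, and so $\tk(0)>0=\tk(\infty)$. Thus $\tk$ is one-to-one on $\ii\RR\cup\{\infty\}$. By the argument principle (Darboux's theorem), it maps $\overline\HH\cup\{\infty\}$ homeomorphically onto a closed Jordan domain, and is conformal in $\HH$.

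\emph{Step 2: a Bergman space.} Write $\xi=\Re z$ and $W=\xi+1/\xi$, and let $\dd A$ be area measure on $\HH$. For $0<\delta<1$ and any complex integrable $g$, Plancherel's theorem on vertical lines and the Cauchy--Schwarz inequality give
\begin{equation}\label{eq:planch}
\int_\HH|\widetilde g{\,}'|^2W^\delta\dd A\;\asymp\;\int_0^\infty|g(t)|^2\big(t^{1-\delta}+t^{1+\delta}\big)\dd t\;\ge\;c\,\|g\|_{L^1}^2 .
\end{equation}
By Hypothesis~\ref{hyp}, $\tk'\in L^2(W^\gamma\dd A)$. Let $E$ be the closure in $L^2(W^{\gamma/2}\dd A)$ of the functions $\tk'\,Q(\tk)$, where $Q$ is a complex polynomial.

By Step~1 and Mergelyan's theorem, polynomials in $\tk$ approximate uniformly every function that is holomorphic in $\HH$ and continuous on $\overline\HH\cup\{\infty\}$. Every element of $H^\infty(\HH)$ is a bounded pointwise limit of such functions. By dominated convergence, $E$ is therefore invariant under multiplication by $H^\infty(\HH)$.

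\emph{Step 3: $(1+z)^{-4}\in E$.} Apply Koebe's distortion theorem in the variable $\zeta=(1-z)/(1+z)$. Since $1-|\zeta|^2=4\xi|1+z|^{-2}$ and $|\zeta'|=2|1+z|^{-2}$, the function
\[
\Phi(z)=(1+z)^4\,\tk'(z)\qquad\text{satisfies}\qquad|\Phi|\ge c\,\xi .
\]
Fix a holomorphic logarithm of $\Phi$ and put $G_\tau=\tk'\Phi^{-\tau}$ for $0\le\tau\le1$. Then $G_0=\tk'\in E$ and $G_1=(1+z)^{-4}$. Moreover $|G_\tau|\le|G_0|+|G_1|$, so that $G_\tau\in L^2(W^\gamma\dd A)$.

Suppose that $G_\tau\in E$ and let $0<\eta\le\min(\gamma/4,1-\tau)$. For $\eps>0$ the function $\Phi^{-\eta}(\cdot+\eps)$ is bounded, so $G_\tau\Phi^{-\eta}(\cdot+\eps)\in E$. As $\eps\downarrow0$ these functions converge pointwise to $G_{\tau+\eta}$, and
\[
|G_\tau\Phi^{-\eta}(\cdot+\eps)|^2\,W^{\gamma/2}\le C|G_\tau|^2\xi^{-2\eta}W^{\gamma/2}\le C|G_\tau|^2W^\gamma .
\]
Hence $G_{\tau+\eta}\in E$. After finitely many steps we obtain $G_1\in E$.

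\emph{Step 4: conclusion.} Let $g\in C_c^\infty(0,\infty)$ be real. Then $(1+z)^4\widetilde g{\,}'\in H^\infty(\HH)$, so $\widetilde g{\,}'\in E$ by Steps~2 and~3. Choose polynomials $Q_n$ with $\tk'Q_n(\tk)\to\widetilde g{\,}'$, and let $\pi_n$ be the primitive of $Q_n$ with $\pi_n(0)=0$. By \eqref{eq:planch} with $\delta=\gamma/2$, we have $\|\pi_n(k)-g\|_{L^1}\to0$. Taking real parts gives $g\in\cA_k$.
\end{proof}

\subsection{Aliasing at all levels}\label{sec:alias}
In this subsection $k$ satisfies Hypothesis~\ref{hyp}, and $\tk(\ii\omega_1)=\tk(\ii\omega_2)=w_0$ for some $\omega_1\ne\omega_2$. The function $e^{-\ii\omega_1t}-e^{-\ii\omega_2t}$ annihilates $\cA_k$, but it does not decay. We first replace it by a function that does. This is possible even if the Nyquist curve only touches itself.

\begin{lem}\label{lem:alias}
There is a real function $H\in C^2(\RR)$, not identically zero and vanishing on $(-\infty,0]$, such that
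\[
|H(t)|+|H'(t)|+|H''(t)|\le C(1+|t|)^{-3}\qquad\text{and}\qquad\int_0^\infty H\,k^{*n}\dd t=0\quad(n\ge1).
\]
\end{lem}

\begin{proof}
Let $\Gamma$ be the polygonal arc with successive vertices $\ii\omega_1$, $1+\ii\omega_1$, $1+\ii\omega_2$, $\ii\omega_2$. Since $t|k(t)|\le Ct^{-\gamma}$, we have $|\tk'|\le C\xi^{\gamma-1}$, where again $\xi=\Re z$. Hence $|\tk-w_0|\le C\xi^\gamma$ on $\Gamma$. Fix an integer $\nu\ge3/\gamma$. For a nonzero polynomial $Q$ set
\begin{equation}\label{eq:H}
\varphi=(\tk-w_0)^\nu Q(\tk)\,\tk',\qquad H_0(t)=\int_\Gamma e^{-zt}\varphi(z)\dd z\quad(t\ge0).
\end{equation}
Then $|\varphi|\le C\xi^2$ on $\Gamma$, so $H_0$ and each of its derivatives are $O((1+t)^{-3})$. The three conditions $H_0(0)=H_0'(0)=H_0''(0)=0$ are linear in $Q$, and we choose $Q\ne0$ of degree at most three satisfying them.

By Fubini's theorem, $\int H_0\,k^{*n}\dd t=\int_\Gamma\tk^n\varphi\dd z$. The integrand on the right is the derivative of a polynomial in $\tk$, and $\tk$ has the same value at both ends of $\Gamma$. The integral therefore vanishes.

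If $H_0$ were identically zero, differentiation at $t=0$ would give $\int_\Gamma z^l\varphi\dd z=0$ for all $l\ge0$. Polynomials are dense in $C(\Gamma)$ by Mergelyan's theorem, so $\varphi$ would vanish on $\Gamma$. This is impossible, as $\tk$ is not constant. We take for $H$ the real or the imaginary part of $H_0$, extended by zero.
\end{proof}

We now turn $H$ into a signed measure on pieces of paths. Fix a sign $\varsigma\in\{\pm1\}$. For $0<a<b<c$, the \emph{block} with parameters $(a,b,c)$ is the velocity
\[
e_1\one_{[0,a)}+\varsigma e_1\one_{[b,c)}\qquad\text{on }[0,c).
\]
It contains one \emph{pause}, of length $b-a$. Differentiating an iterated integral in both $a$ and $b$ pins one integration time at each end of the pause. Between them only the time letter contributes, and this produces a factor $k^{*m}(b-a)$, which $H$ annihilates. Integration by parts turns the two derivatives into a measure. Accordingly, we fix a smooth probability density $\phi$ supported in $[1,2]$ and define
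\begin{equation}\label{eq:mu}
\rho(a,b,c)=\phi(a)\,H(b-a)\,\phi(c-b),\qquad\mu=\partial_a\partial_b\rho .
\end{equation}
The function $\mu$ vanishes unless $0<a<b<c$, and $\int(1+c)|\mu|<\infty$ by Lemma~\ref{lem:alias}. For fixed $c$, the function $\rho$ is $C^2$ with compact support in $(a,b)$. Therefore
\begin{equation}\label{eq:marg}
\int\mu\dd a=\int\mu\dd b=0,\qquad\int_{a>s}\int_{b<s'}\mu(a,b,c)\dd b\dd a=-\rho(s,s',c).
\end{equation}

The next lemma says that $\mu$ is invisible to every coordinate, whatever surrounds the block and wherever the present is placed.

\begin{lem}\label{lem:cancel}
Fix $L\ge0$ and velocities $v^-$ on $[0,L)$ and $v^+$ on $\RR_+$. Let $u_{a,b,c}\in\sH_\infty$ be the history whose velocity is the concatenation, in order of increasing lag, of $v^-$, the block $(a,b,c)$ and $v^+$. Then for every word $w$ and every $t\ge0$,
\[
\int V^w(\theta_tu_{a,b,c})\,\mu(a,b,c)\dd a\dd b\dd c=0 .
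\]
\end{lem}

\begin{proof}
Translate the lag so that the block starts at $0$. The velocity then reads
\[
v(s)=y^-(s)\one_{\{s<a\}}+y^+(s-c)\one_{\{s\ge b\}},\qquad s\ge-L .
\]
Here $y^-$ is $v^-(\cdot+L)$ continued by the constant $e_1$ on $\RR_+$, and $y^+$ is $v^+$ continued by the constant $\varsigma e_1$ on $(-\infty,0)$. Neither depends on $(a,b,c)$.

Constants are annihilated by $\mu$. By Lemma~\ref{lem:J}(iv) it is thus enough to consider
\[
I=\int_{s_1<\dots<s_n}f(s_1)\prod_{l=2}^nk^{*m_l}(s_l-s_{l-1})\prod_{l=1}^nv^{i_l}(s_l)\dd s,\qquad i_l\ne0,
\]
where $f\in L^1(\RR)$ is the translate of $k^{*m_1}$ by $t-L$. The integrand vanishes if some $s_l$ lies in the pause. Hence $I=I_0+\dots+I_n$, where in $I_j$ the first $j$ times are smaller than $a$ and the others are larger than $b$.

The term $I_0$ does not depend on $a$, and $I_n$ does not depend on $b$. Both are annihilated by $\mu$, by \eqref{eq:marg}. For $0<j<n$ we integrate out all times except $s=s_j$ and $s'=s_{j+1}$. The constraints involving $a$ and $b$ bear only on these two times, so
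\[
I_j=\int_{s<a}\int_{s'>b}A(s)\,k^{*m_{j+1}}(s'-s)\,B(s'-c)\dd s'\dd s ,
\]
with $A\in L^1(\RR)$ and $B\in L^\infty(\RR)$ independent of $(a,b,c)$. By Fubini's theorem, \eqref{eq:marg} and \eqref{eq:mu},
\begin{align*}
\int I_j\,\mu\dd a\dd b\dd c&=-\int A(s)\,k^{*m_{j+1}}(s'-s)\,B(s'-c)\,\rho(s,s',c)\dd s\dd s'\dd c\\
&=-\int A(s)\phi(s)\dd s\ \int_0^\infty k^{*m_{j+1}}(g)H(g)\dd g\ \int B(-r)\phi(r)\dd r .
\end{align*}
The middle factor vanishes by Lemma~\ref{lem:alias}.
\end{proof}

To obtain stationary signals we use a standard theorem on regenerative processes; see \cite[Chapter~VI]{As} or \cite[Chapter~10]{Th}. Let $U$ consist of a finite initial piece followed by independent, identically distributed blocks that are independent of this piece. Assume that the block length has a density and a finite mean. Then the law of $\theta_tU$ converges in total variation, as $t\to\infty$, to a stationary law that does not depend on the initial piece. The limit is again the law of such a concatenation, whose initial piece is the final part of a block. It is mixing, because conditioning on a bounded range of lags only changes the initial piece, once this is extended to the next block boundary.

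\begin{proof}[Proof of Theorem~\ref{thm:main}(a) and (b)]
With $g=b-a$ and $r=c-b$,
\[
\mu=\phi'(a)\big[H'(g)\phi(r)-H(g)\phi'(r)\big]-\phi(a)\big[H''(g)\phi(r)-H'(g)\phi'(r)\big].
\]
The marginal of $\mu$ in the pause length $g$ is therefore $-H''$, which is not zero. Since $\int\mu=0$, we can rescale $H$ so that the positive and negative parts $\mu^\pm$ of $\mu$ are probability densities. The pause length has different laws under $\mu^+$ and $\mu^-$.

(a) Take $\varsigma=1$. Let $U^\pm$ be independent concatenations of independent blocks with density $\mu^\pm$. Let $U_n$ consist of the first $n$ blocks of $U^+$, followed by the blocks $n+1,n+2,\dots$ of $U^-$. The histories $U_{n-1}$ and $U_n$ are made of the same blocks, except for the $n$-th. Conditioning on all the others and applying Lemma~\ref{lem:cancel}, we see that $\EE[V^w(\theta_tU_n)]$ does not depend on $n$. Now $U_0=U^-$, and $U_n\to U^+$ in $\sH$ because all blocks have length at least $2$. Hence
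\[
\EE[V^w(\theta_tU^+)]=\EE[V^w(\theta_tU^-)]\qquad\text{for all $w$ and all }t\ge0 .
\]
Letting $t\to\infty$ gives mixing stationary laws $\PP^\pm$ with the same expected Volterra signature. Under $\PP^\pm$, the empirical distribution of the successive pause lengths converges almost surely to the law of $g$ under $\mu^\pm$. Thus $\PP^+$ and $\PP^-$ are mutually singular.

(b) Take $\varsigma=-1$, and let $\PP$ be the stationary law built from blocks with density $|\mu|/2$. The block boundaries can be read off the history, since they are the jumps from $-e_1$ to $e_1$. Let $Y$ be the sign of $\mu$ at the parameters of the most recent complete block. Conditionally on the initial piece and on the other blocks, the expectation of $YV^w$ is $\frac12\int V^w(u_{a,b,c})\,\mu$. This is zero by Lemma~\ref{lem:cancel}, and the proof of Theorem~\ref{thm:main} is complete.
\end{proof}

\subsection{Diagonal kernels}
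We now give each channel its own kernel, as in \cite[Section~3.3]{HHPT}. For $K=\mathrm{diag}(k_0,\dots,k_d)$ the coordinates are $V^w=J_w[k_{i_1},\dots,k_{i_n}]$. A kernel $k\in L^1$ has \emph{minimum phase} if $\tk$ has no zero in $\overline\HH$ and $k$ does not vanish almost everywhere on any interval $(0,\delta)$. Nyman's theorem \cite{Ny} (see also \cite[Section~4.7]{Da}) states that this holds if and only if $L^1*k$ is dense in $L^1$.

\begin{thm}\label{thm:diag}
Let $k_0,\dots,k_d$ satisfy Hypothesis~\ref{hyp}. Linear functionals of $V$ are dense in $C(\sH)$ if and only if $k_0$ is a Nyquist kernel and $k_1,\dots,k_d$ have minimum phase. If some $k_j$ with $j\ge1$ does not have minimum phase, then $V$ is not injective on $\sH_\infty$.
\end{thm}

\begin{proof}
Formula \eqref{eq:insert} holds with $k_0^{*(m_l-1)}*k_{i_l}$ in place of $k^{*m_l}$. Under the stated conditions these functions span a dense subspace of $L^1$ for each letter $i_l$, by Proposition~\ref{prop:gen} and Nyman's theorem. Lemma~\ref{lem:J} then gives density.

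Suppose that $k_j$ does not have minimum phase. Put $h(s)=\Re e^{-z_0s}$ if $\tk_j(z_0)=0$ with $z_0\in\overline\HH$, and $h=\one_{(0,\delta)}$ if $k_j$ vanishes on $(0,\delta)$. In both cases $\int k_j(g)h(s+g)\dd g=0$ for all $s\ge0$. Integrating first over the oldest nonzero letter of a word, we see that the histories $(1,he_j)$ and $(1,0)$ in $\sH_\infty$ have the same Volterra signature.

Finally, suppose that $k_1$ has minimum phase and $k_0$ is not a Nyquist kernel. Repeat the proof of Lemma~\ref{lem:alias} for $k_0$, with $\varphi/\tk_1$ in place of $\varphi$. This gives a function $H$ that annihilates $k_0^{*m}*k_1$ for all $m\ge0$. On the distinct histories $(1,e_1\one_{(b,\infty)})$, $b>0$, every coordinate is constant or a multiple of some $\int_b^\infty k_0^{*m}*k_1$. The nonzero measure $H'(b)\dd b$ annihilates all of these, so their span is not dense.
\end{proof}

Thus an oscillating kernel of minimum phase can safely be used on the signal channels, provided that the time channel receives, for instance, an exponential kernel.

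\section{Truncation depth and injectivity}\label{sec:depth}

We return to scalar kernels. This section shows how the criterion appears on finite horizons, and what remains possible with nonlinear readouts when it fails.

\subsection{Truncation depth}
For $F\in C(\sH)$ and $\eps>0$, let $N(T)$ be the least depth of a linear functional that approximates $F$ within $\eps$ on all histories of duration at most $T$. Thus one readout is used at all times up to $T$, as in \cite[Section~4.1]{HHPT}. This definition and Lemma~\ref{lem:J}(i),(iii) only require $k$ to be locally integrable.

\begin{thm}\label{thm:depth}
For every $F\in C(\sH)$ and $\eps>0$ there is $C=C(k,F,\eps)$ such that, for all $T\ge1$:
\begin{enumerate}[label=(\roman*)]
\item $N(T)\le C$ if $k$ is a Nyquist kernel;
\item $N(T)\le CT^{\beta/2}$ if $k(t)=t^{\beta-1}$ with $\beta>0$;
\item $N(T)\le CT$ if $k$ is a finite state space kernel with $k(0)\ne0$.
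\end{enumerate}
Conversely, let $F=F_\lambda$ be any moving average \eqref{eq:ema}, and let $\eps$ be small enough. Then, for large $T$, we have $N(T)\ge cT^{\beta/2}$ in case (ii), and $N(T)\ge cT$ for every finite state space kernel such that $\tk$ is not one-to-one in $\HH$.
\end{thm}

\begin{proof}
\emph{Upper bounds.} Item (i) is Theorem~\ref{thm:main}. The exponentials $e^{-\lambda t}$, $\lambda>0$, span a dense subspace of $L^1$. By Lemma~\ref{lem:J} it suffices to approximate each of them in $L^1(0,T)$, to any fixed accuracy, by some $\pi(k)$ whose degree has the stated order. As $N$ is nondecreasing, we may take $T$ large.

In case (ii), the functions $\pi(k)$ are the functions $t^{\beta-1}Q(t^\beta)$ with $\deg Q=\deg\pi-1$. The map $f\mapsto\beta t^{\beta-1}f(t^\beta)$ is an isometry of $L^1$ onto itself. It reduces the problem to $\beta=1$, with $T^\beta$ in place of $T$. So let $\beta=1$, write $\sinc y=\sin(y)/y$, and for $m\ge2$ set $\alpha^2=3\lambda/m$. Since $\sinc^2y\le(1+y^2/3)^{-1}$, dominated convergence gives $\sinc^{2m}(\alpha\sqrt t)\to e^{-\lambda t}$ in $L^1$ as $m\to\infty$. Now fix $m$, let $n=\lceil\alpha\sqrt T\rceil$, and define a polynomial of degree $n-1$ by
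\[
Q_T(T\sin^2\vartheta)=\Big(\frac{\sin n\vartheta}{n\sin\vartheta}\Big)^2 .
\]
On $[0,T]$ we have $0\le Q_T(t)\le\min(1,(\alpha^2t)^{-1})$, and $Q_T(t)\to\sinc^2(\alpha\sqrt t)$ as $T\to\infty$. Hence $\|Q_T^m-\sinc^{2m}(\alpha\sqrt{\cdot}\,)\|_{L^1(0,T)}\to0$, and $Q_T^m$ has degree $O(\sqrt T)$.

In case (iii), $\tk$ has a simple zero at infinity. Near infinity we can therefore write $(z+\lambda)^{-1}=\sum_{n\ge1}\pi_n\tk(z)^n$ with $|\pi_n|\le M^n$ for some $M$. Choose $\sigma$ with $\int e^{-\sigma t}|k(t)|\dd t\le1/(2M)$. Then $e^{-\lambda t}=\sum_n\pi_nk^{*n}$ in $L^1(e^{-\sigma t}\dd t)$. The terms with $n>N$ contribute at most $e^{\sigma T}2^{-N}$ in $L^1(0,T)$, which proves (iii).

\emph{Lower bounds.} Let $\ell$ have depth $N$ and error at most $\eps\le1$ up to time $T$. On the straight lines $u_a=(1,e_1)\one_{(0,a)}$ we have
\[
F_\lambda(u_a)=1-e^{-\lambda a},\qquad G(a):=\la\ell,V(u_a)\ra=G(0)+\int_0^a\pi(k)\dd t,\qquad\deg\pi\le N .
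\]
In case (ii), $G(a)=Q(a^\beta)$ with $\deg Q\le N$ and $|Q|\le2$ on $[0,T^\beta]$. Markov's inequality gives $1-e^{-\lambda}-2\eps\le Q(1)-Q(0)\le4N^2T^{-\beta}$, as required.

Now let $\tk$ be rational with $R$ poles, counted with multiplicity, and let $\tk(z_1)=\tk(z_2)$ for distinct $z_1,z_2\in\HH$. Put $\sigma=\min_j\Re z_j$. The error $e(a)=G(a)-F_\lambda(u_a)$, defined for all $a\ge0$, satisfies $z\widetilde e(z)=G(0)+\pi(\tk(z))-\lambda/(z+\lambda)$. Consequently
\begin{equation}\label{eq:gap}
0<\Big|\frac\lambda{z_1+\lambda}-\frac\lambda{z_2+\lambda}\Big|\le(|z_1|+|z_2|)\int_0^\infty e^{-\sigma a}|e(a)|\dd a .
\end{equation}
The function $e$ solves a linear differential equation with constant coefficients of order $n=RN+2$, whose characteristic roots have nonpositive real parts. For $a_0\in[0,1]$ we thus have
\[
\sum_{j\ge0}e(a_0+j)y^j=P(y)\prod_{i=1}^n(1-\zeta_iy)^{-1},\qquad|\zeta_i|\le1,\quad\deg P<n .
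\]
If $n\le T$, the coefficients of $P$ only involve values of $e$ on $[0,T]$, and are at most $2^n\eps$ in modulus. Comparing coefficients gives $|e(a_0+j)|y^j\le2^n\eps(1-y)^{-n-1}$ for $0<y<1$. With $y=e^{-\sigma/2}$ we obtain $|e(a)|\le\eps M^ne^{\sigma a/2}$ for all $a\ge0$, where $M>1$ depends only on $\sigma$. If in addition $M^n\le e^{\sigma T/2}$, then splitting the integral in \eqref{eq:gap} at $T$ bounds it by $3\eps/\sigma$. This is impossible for small $\eps$. Hence $n>T\min(1,\sigma/(2\log M))$.
\end{proof}

\subsection{Injectivity}
For the classical signature, injectivity on a compact set is equivalent to linear universality there. The next result, combined with Theorem~\ref{thm:main}, shows that the two properties differ for the Volterra signature. Its hypothesis allows the Nyquist curve to cross itself.

\begin{thm}\label{thm:inj}
Let $k$ be a finite state space kernel with $k(0)>0$ and $\tk(\ii\omega)\notin(-\infty,0]$ for all $\omega\in\RR$. Then $V$ is injective on $\sH$. In particular, polynomials in its coordinates are dense in $C(\sH)$.
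\end{thm}

\begin{proof}
We may assume that $k(0)=1$. By the argument principle $\tk$ omits $(-\infty,0)$ in $\overline\HH$, and by the open mapping theorem it also omits $0$. For $\kappa\ge0$, the rational function $\kappa\tk/(1+\kappa\tk)$ is therefore the transform of some $r_\kappa\in L^1$. Being a resolvent, $r_\kappa$ depends analytically on $\kappa$. It lies in $\cA_k$ for small $\kappa$ by the Neumann series, and hence for all $\kappa\ge0$.

Put $D=1/\tk$, so that $D(z)=z+O(1)$ at infinity. Let $\Gamma$ be a contour in $\{\Re z<0\}$ around the finite zeros of $\tk$. For large $\lambda>0$ take $\kappa=-D(-\lambda)$. By Rouch\'e's theorem, $D+\kappa$ has a simple zero at $-\lambda$ and all its other zeros inside $\Gamma$. Inverting the Laplace transform gives
\begin{equation}\label{eq:res}
r_\kappa(t)=\frac{\kappa\,e^{-\lambda t}}{D'(-\lambda)}+\frac1{2\pi\ii}\oint_\Gamma\frac{\kappa\,e^{zt}}{D(z)+\kappa}\dd z .
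\end{equation}
This has two consequences. First, $\kappa/(D+\kappa)\to1$ uniformly on $\Gamma$, and $\oint_\Gamma e^{zt}\dd z=0$. Hence
\begin{equation}\label{eq:unit}
\|r_\kappa-\lambda e^{-\lambda\,\cdot}\|_{L^1}\to0\qquad(\lambda\to\infty).
\end{equation}
Second, let $h\in L^\infty(\RR_+)$ annihilate $\cA_k$. Then \eqref{eq:res} yields, for large $\lambda>0$,
\[
\widetilde h(\lambda)=-\frac{D'(-\lambda)}{2\pi\ii}\oint_\Gamma\frac{\widetilde h(-z)}{D(z)-D(-\lambda)}\dd z .
\]
The right-hand side is holomorphic at $\lambda=\infty$ and vanishes there, so it equals a convergent series $\sum_{n\ge0}c_n\lambda^{-n-1}$. Thus $h$ agrees almost everywhere with the entire function $\sum_nc_nt^n/n!$.

Now suppose that $V(u)=V(\bar u)$. Fix a letter $i$ and $f\in\cA_k$. The functional $J_{i\cdots i}[f,r_\kappa,\dots,r_\kappa]$ takes the same value at $u$ and $\bar u$. Letting $\lambda\to\infty$, and using \eqref{eq:unit} and the continuity of translations in $L^1_{\mathrm{loc}}$, we get
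\[
\int f\,(u^i)^n\dd s=\int f\,(\bar u^i)^n\dd s\qquad(n\ge0).
\]
The images of the measure $f(s)\dd s$ under $u^i$ and $\bar u^i$ are supported in $[-1,1]$ and have the same moments, so they coincide. Hence, for every real $y$, the function $h=\one_{\{u^i>y\}}-\one_{\{\bar u^i>y\}}$ annihilates $\cA_k$. It has a continuous version and takes values in $\{0,\pm1\}$, so it is constant. The constant is zero because $\tk(0)\ne0$. Therefore $u=\bar u$. The last assertion follows from the Stone--Weierstrass theorem.
\end{proof}

\section{Applications}\label{sec:appl}

\subsection{Choice of the kernel}
The criterion is easy to check for the kernels used in practice.

\begin{example}
Let $k(t)=\int_{(0,\infty)}e^{-\lambda t}\nu(\dd\lambda)$ be completely monotone and satisfy Hypothesis~\ref{hyp}. Then $\Re\tk(\ii\omega)=\int\lambda(\lambda^2+\omega^2)^{-1}\nu(\dd\lambda)$ is strictly decreasing in $|\omega|$, and $\Im\tk(\ii\omega)$ has the sign of $-\omega$. Hence $k$ is a Nyquist kernel. This covers positive sums of exponentials, and the power laws $(t+\delta)^{-\alpha}$ with $\delta>0$ and $\alpha>1$.
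\end{example}

\begin{example}\label{ex:gamma}
For the gamma kernel $t^{\beta-1}e^{-at}$, the Nyquist curve is a multiple of $(a+\ii\omega)^{-\beta}$. Its modulus determines $|\omega|$, and its values at $\pm\omega$ agree exactly when $\beta\arctan(\omega/a)\in\pi\mathbb Z$. So it is a Nyquist kernel if and only if $\beta\le2$. The moving window $\one_{[0,1]}$ is not a Nyquist kernel, since its transform vanishes at $\pm2\pi\ii$.
\end{example}

The experiments on real data in \cite[Sections~4.2 and~4.3]{HHPT} optimize over kernels with two states. For these we obtain three phases.

\begin{cor}
Let $\tk(z)=(z+b)/(z^2+pz+q)$ with $p,q>0$ and $b\in\RR$.
\begin{enumerate}[label=(\roman*)]
\item If $b\ge q/p$, linear functionals of $V$ are dense in $C(\sH)$.
\item If $0<b<q/p$, then $V$ is injective on $\sH$, but its linear functionals are not dense. A moving average requires depth of exact order $T$ when $\eps$ is small.
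\item If $b\le0$, then $V$ is not injective on $\sH$.
\end{enumerate}
In particular, $e^{-at}\cos\omega t$ is in phase (i) for $0\le\omega\le a$, and in phase (ii) for $\omega>a$.
\end{cor}

\begin{proof}
Case (iii) follows from Theorem~\ref{thm:diag}, so let $b>0$. For distinct $z_1,z_2\in\overline\HH$, the equation $\tk(z_1)=\tk(z_2)$ reads $z_1z_2+b(z_1+z_2)=q-bp$. Solutions on the imaginary axis have the form $\pm\ii y$ with $y^2=q-bp$ and $y\neq0$. They exist if and only if $b<q/p$, and in that case there are also solutions with distinct positive $z_1,z_2$. Moreover, $z^2+(p+\kappa)z+q+\kappa b$ has no imaginary zero for $\kappa>0$, so the Nyquist curve avoids $(-\infty,0]$. Now apply Theorems~\ref{thm:main}, \ref{thm:depth} and~\ref{thm:inj}. The damped cosine has $b=a$, $p=2a$ and $q=a^2+\omega^2$.
\end{proof}

\subsection{Signature kernels and Brownian signals}
Multiplying $k$ by a nonzero constant does not affect Theorem~\ref{thm:main}, so we may assume that $\sqrt2\|k\|_{L^1}<1$. The $n$-th level of $V$ has Euclidean norm at most $(\sqrt2\|k\|_{L^1})^n$. The Volterra signature kernel $\sum_wV^w(u)V^w(\bar u)$ of \cite[Section~3.4]{HHPT} is then continuous on $\sH\times\sH$, and its MMD is $\|\EE_\PP[V]-\EE_{\PP'}[V]\|_{\ell^2}$. By Theorem~\ref{thm:main}, this is a metric on stationary laws exactly when $k$ is a Nyquist kernel. Otherwise, by dominated convergence, the MMD between windows of length $T$ drawn from $\PP^+$ and $\PP^-$ tends to zero as $T\to\infty$, although these laws are mutually singular.

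The criterion also applies to Brownian noise. Let $B$ be a two-sided Brownian motion in $\RR^d$, and let $\mathcal F_0$ be generated by its increments before time $0$. For $k\in L^1\cap L^2$ define the stationary It\^o integrals
\[
\mathbf z^\varnothing_t=1,\qquad\mathbf z^{wi}_t=\int_{-\infty}^tk(t-s)\,\mathbf z^w_s\dd\widehat B^i_s .
\]

\begin{cor}
Let $k\in L^2$ satisfy Hypothesis~\ref{hyp}. The variables $\mathbf z^w_0$ span a dense subspace of $L^2(\mathcal F_0)$ if and only if $k$ is a Nyquist kernel.
\end{cor}

\begin{proof}
By the stochastic Fubini theorem, Lemma~\ref{lem:J}(iii),(iv) hold for these integrals. The Wiener chaos decomposition then shows that density is equivalent to the $k^{*m}$ spanning a dense subspace of $L^2(\RR_+)$. By Lemma~\ref{lem:alias}, this fails unless $k$ is a Nyquist kernel.

Conversely, let $k$ be a Nyquist kernel and let $h\in L^2$ be orthogonal to all $k^{*m}$. Define a bounded operator $S:L^1\to L^2(\RR_+)$ by $Sf=\int h(\cdot+t)f(t)\dd t$. The function $Sk$ is bounded and annihilates $\cA_k=L^1$, so $Sk=0$. It follows that $Sk^{*m}=0$ for all $m\ge1$. Hence $S=0$, and so $h=0$.
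\end{proof}

\subsection{Renewal sampling without time stamps}
If $k$ is a probability density and $S_1<S_2<\cdots$ are renewal times with spacing density $k$, then
\begin{equation}\label{eq:renewal}
V^{i_n\cdots i_1}(u)=\EE\big[u^{i_1}(S_1)\cdots u^{i_n}(S_n)\big].
\end{equation}
The Volterra signature thus consists of moments of the signal, sampled at random times that are then forgotten. This leads to an extension of Kingman's theorem \cite{Ki} from Poisson to renewal sampling, and of the Shapiro--Silverman theorem \cite{SS} from covariances to laws.

\begin{cor}\label{cor:sampling}
Let $k$ be a probability density satisfying Hypothesis~\ref{hyp}, and consider real right-continuous processes $(X_t)_{t\ge0}$ independent of $(S_n)$. If the characteristic function of $k$ is one-to-one, the law of $(X_{S_n})_{n\ge1}$ determines the law of $X$. Otherwise there are two stationary mixing $\{0,1\}$-valued processes with mutually singular laws whose sampled sequences have the same law.
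\end{cor}

\begin{proof}
For bounded continuous $f_1,\dots,f_n$ put $M(g_1,\dots,g_n)=\EE\prod_lf_l(X_{g_1+\dots+g_l})$. Its integral against $k^{*m_1}\otimes\dots\otimes k^{*m_n}$ equals $\EE\prod_lf_l(X_{S_{m_1+\dots+m_l}})$. For a Nyquist kernel these integrals determine $M$ almost everywhere, by Proposition~\ref{prop:gen}, and hence everywhere, by right-continuity.

Otherwise, take $X=u^1$ under the laws $\PP^\pm$ of Theorem~\ref{thm:main}(a). By \eqref{eq:renewal}, the moments $\EE\prod_{n\in A}X_{S_n}$ agree for all finite sets $A$. They determine the law of a $\{0,1\}$-valued sequence.
\end{proof}

By Example~\ref{ex:gamma}, keeping every second sample of a Poisson sampling scheme preserves the law of every process. Keeping every third sample does not.

\end{document}
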